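# Exactly Pareto-Optimal Deterministic Policy Synthesis in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective planner should offer a policy for every trade-off, and it should offer no policy that can be improved for free. Existing approximation methods for deterministic policies relax both requirements. We show that the second requirement can be kept exactly. For any fixed number $d$ of objectives, we give a zero-error randomized algorithm that takes a finite discounted Multi-Objective Markov Decision Process (MOMDP) and returns $O(\epsilon^{1-d})$ finite-memory deterministic policies. They cover the Pareto frontier to within $\epsilon$, including its non-convex regions, and each is exactly Pareto-optimal among all deterministic history-dependent policies. The expected running time is polynomial in the input length, $1/(1-\gamma)$ and $1/\epsilon$. This holds even though testing whether a given policy is Pareto-optimal is coNP-hard. The method also gives a fully polynomial scheme for multi-objective shortest paths that returns only Pareto-optimal paths.

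## 1 Introduction

Controllers for robots, networks and medical treatments must trade several criteria against one another. When the right trade-off is not known in advance, multi-objective reinforcement learning offers the user a menu of policies. If decisions must be reproducible, these policies should be deterministic. Their Pareto frontier can then be non-convex and uncountable.

Joshi, Lauffer and Seshia (2026) formalize the task as *Complete And Parsimonious Synthesis* (CAPS). *Coverage* asks that every Pareto-optimal value be represented. *Parsimony* asks that every returned policy be Pareto-optimal. Because values are infinite sums, they relax both conditions and obtain approximately Pareto-optimal policies from a Chebyshev Bellman operator.

A finite menu must relax coverage. Parsimony also seems out of reach, since a policy may be dominated by an arbitrarily small margin and by a competitor with infinite memory. We prove that exact parsimony is nevertheless achievable efficiently. The freedom to move by $\epsilon$ along the frontier is enough to land exactly on it.

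The **main contributions** are:

1. We show that the frontier of every finite discounted MOMDP is $\epsilon$-covered by exactly Pareto-optimal policies that follow a small decision tree and then become stationary.
2. We compute such a cover in expected polynomial time for every fixed number of objectives (Theorem 6.2). No assumption is made on genericity, action gaps or the transition structure.
3. We prove the underlying result for all value sets built from polytopes by unions and weighted sums (Theorem 5.1). It therefore also applies to shortest paths (Corollary 6.3).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 reduces Pareto optimality to finding a point on an upper envelope. Section 5 presents the multiscale Bellman update that finds such a point. Section 6 extracts the policies, and Section 7 concludes. The appendices prove Theorem 5.1 in full.

## 2 Related Work

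**Linear Scalarization.** Maximizing a positively weighted sum of rewards gives an exactly Pareto-optimal policy, but only on the boundary of the convex hull of the values. Convex methods suffice when randomization is allowed (Chatterjee et al., 2006; Etessami et al., 2008). They can miss large parts of the deterministic frontier.

**Set-Based and Preference-Based Approaches.** White (1982) iterates sets of value vectors, and Joshi et al. (2026) index their estimates by a continuum of preferences. Both approach the frontier in the limit. Rounding the vectors makes the sets small (Mandow et al., 2020), and related dynamic programs give polynomial-time approximation schemes for deterministic constrained policies (McMahan, 2024; 2025). These guarantees all allow a returned policy to be dominated.

**Approximate Pareto Sets.** Fully polynomial schemes for multi-objective shortest paths are classical (Hansen, 1980; Warburton, 1987). Papadimitriou and Yannakakis (2000) give the general theory. Herzel et al. (2021) make the covering inequality exact in one objective, which still allows dominated solutions. Bazgan et al. (2024) note that small covers consisting of Pareto-optimal solutions exist, since each solution can be replaced by one that dominates it. That replacement is NP-hard (Example 3.2). To our knowledge, no polynomial-time construction of such covers was known, even for shortest paths with two objectives.

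**Geometric Tools.** Enlarging the dominance cone is standard in the theory of proper efficiency (Henig, 1982). Lemma 6.1 is the argument behind the convexity of $X+d\operatorname{conv}X$ (Schneider, 1975). Our convex majorant is an analogue of a maximal lattice-free convex set (Lovász, 1989). Lemmas A.2 and A.3 adapt economic cap coverings (Ewald et al., 1970; Bárány and Larman, 1988). Appendix D uses a change of variables in the spirit of Minty (1962).

## 3 Preliminaries and Problem Formulation

**Definition 3.1 (MOMDP).** A MOMDP consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $p(s'\mid s,a)$, a discount $\gamma\in(0,1)$, an initial state $s_0$, and rewards $r(s,a)\in[0,1]^d$. All numbers are rational and written in binary.

Let $\Pi$ be the set of deterministic history-dependent policies, and let $H=1/(1-\gamma)$. We normalize values:
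$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad V^\pi=V^\pi(s_0).$$

**Notation.** We write $v\preceq w$ for componentwise inequality, and $v\prec w$ if also $v\ne w$. A point $v\in X$ is *Pareto-optimal* in $X$ if no $w\in X$ has $v\prec w$. A policy is Pareto-optimal if its value is Pareto-optimal in $\{V^\pi:\pi\in\Pi\}$. Sums and differences of sets are Minkowski sums, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Constants in $O(\cdot)$ depend only on the dimension.

**Example 3.2.** The standard subset-sum gadget (Chatterjee et al., 2006; Delgrange et al., 2020) shows why an approximate cover cannot simply be repaired. Take positive integers $c_1,\dots,c_k$ with sum $C$, and an integer $0<t<C$.

One initial action moves uniformly to one of $k$ states. In state $i$ the agent chooses the reward $(c_i,0)/C$ or $(0,c_i)/C$. A second initial action leads to a state with reward $(t-\frac12,\,C-t-\frac12)/(kC)$. All other rewards are zero, and the process then enters an absorbing state.

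The second action is dominated exactly when some subset sums to $t$. Testing Pareto optimality is therefore coNP-hard. Finding a Pareto-optimal policy that weakly dominates a given policy is NP-hard.

> **Problem Statement: $\epsilon$-Coverage with Exact Parsimony**
>
> Given a MOMDP and a rational $\epsilon\in(0,1)$, synthesize a finite set $\mathcal C\subseteq\Pi$ satisfying:
>
> - **Approximate Coverage:** for every $\pi\in\Pi$, some $\pi'\in\mathcal C$ has $V^\pi\preceq V^{\pi'}+\epsilon\mathbf 1$.
> - **Exact Parsimony:** every policy in $\mathcal C$ is Pareto-optimal.

## 4 Value Circuits and Top Points

A Bellman backup takes a union over actions and a weighted sum over successors. We isolate these two operations.

Let $m=d-1$. We describe $v\in\mathbb R^d$ by its *position* $\bar v=(v_1-v_d,\dots,v_m-v_d)$ and its *height* $\operatorname{ht}(v)=v_d$. The vertical direction is thus $\mathbf 1$.

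**Definition 4.1 (Value Circuit).** A *circuit* is a rooted acyclic graph in which each gate $u$ defines a nonempty set $X_u\subseteq\mathbb R^m\times\mathbb R$. There are three kinds of gates:

- A *leaf* defines a rational polytope, given as a linear image of an explicit linear system.
- A *union gate* defines the union of its children's sets.
- A *sum gate* defines $\alpha' X_{u'}+\alpha''X_{u''}$, with rational $\alpha',\alpha''\in(0,1]$.

A *derivation* unfolds the circuit into a tree, choosing one child at each union node and one point at each leaf node. Each node then has a value. Its *weight* is the product of the coefficients above it. The set at the root is denoted $X$.

The circuit has *complexity at most $N$* if its encoding has at most $N$ bits, every derivation has at most $N$ nodes, all weights are at least $1/N$, and the positions in each $X_u$ have diameter at most $N$.

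Circuits have an exchange property. If a derivation of $v$ has a node at gate $u$ with value $a$ and weight $q$, then
$$v+q(a'-a)\in X\qquad\text{for every }a'\in X_u.\tag{1}$$

**Definition 4.2 (Top Point).** The *envelope* of $X$ is $f(y)=\max\{\operatorname{ht}(v):v\in X,\ \bar v=y\}$. A point $v\in X$ is a *top point* if $\operatorname{ht}(v)=f(\bar v)$.

A *top-point query* is a circuit whose envelope is defined on $W=[-1,1]^m$ and satisfies $|f|\le1$ there. An answer is a derivation of any top point with position in $W$.

**Theorem 4.3 (Top Points Give Exact Parsimony).** *Let $X\subseteq[-U,U]^d$, with $U\ge1$ an integer, have a circuit of complexity at most $N$. Using $O((U/\epsilon)^{d-1})$ top-point queries of complexity polynomial in $N,U,1/\epsilon$, one obtains derivations of Pareto-optimal points of $X$ such that every $t\in X$ satisfies $t\preceq v+\epsilon\mathbf 1$ for one of these points $v$.*

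*Proof.* We may assume that $1/\epsilon$ is an integer. Put $\epsilon'=\epsilon/3$, $\alpha=\epsilon'/(12dU)$ and $b_k=e_k-\alpha\mathbf 1$. Define
$$X'=X-\Big\{\textstyle\sum_kc_kb_k:0\le c_k\le12U\Big\}.$$
The vector $\sum_kc_kb_k$ has position $(c_k-c_d)_{k<d}$. Hence every position $y$ is realized by unique coefficients with $\min_kc_k=0$, and these are at most $2\|y\|$. It follows that the envelope of $X'$ is defined and $O(U)$ on $[-3U,3U]^m$.

Tile $[-2U,2U]^m$ by cubes of side $\epsilon'$. After an affine rescaling, each cube gives a query. Its answer is a top point $v'=v-\sum_kc_kb_k$ of $X'$, and we return $v\in X$.

*Parsimony.* Suppose $v\prec w\in X$. Then $w-v=\sum_kc'_kb_k$, where
$$c'_k=(w-v)_k+\frac{\alpha}{1-d\alpha}\sum_l(w-v)_l>0.$$
Thus $v'=w-\sum_k(c_k+c_k')b_k$ with all coefficients positive. Subtract the smallest coefficient from each of them. Since $\sum_kb_k=(1-d\alpha)\mathbf 1$, this keeps the position and raises the height. The new coefficients are at most $10U$, so the new point lies in $X'$. This contradicts the choice of $v'$.

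*Coverage.* Let $t\in X$ lie over the same cube as $v'$. Coefficients of size at most $2\epsilon'$ move $t$ to the position of $v'$. Therefore $v'\succeq t-2\epsilon'\mathbf 1$. Also $v\succeq v'-\epsilon'\mathbf 1$. ∎

## 5 Multiscale Bellman Update and Exact Termination

**Main Idea:** A Bellman update with rounded positions approximates the envelope to inverse-polynomial accuracy. We use it to test whether the envelope is nearly convex.

If it is not, the envelope rises above one of its chords. Maximizing along that chord's direction then stays away from the chord's ends. That direction can be eliminated exactly, leaving a problem with one dimension fewer.

If the envelope is nearly convex, we zoom in on a region where it is much flatter and repeat. After polynomially many zooms, the remaining error is small enough to be removed by rounding.

The difficulty is that these zooms reach exponentially fine grids. We show that, when we zoom toward a random position, only polynomially many grid cells at each gate remain relevant.

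> **Algorithm 1: High-Level Top-Point Search**
>
> 1. **Initialization:** Sample a position $x$ and start with the window $W$.
> 2. For polynomially many stages:
>    - **Backup:** Run the Bellman update on a refinement of the retained cells.
>    - **Test:** If the envelope rises noticeably above a chord, recurse in dimension $m-1$ and return the result.
>    - **Zoom:** Restrict the window to the region where the envelope is close to its tangent plane at $x$.
>    - **Prune:** Retain only the cells used by near-top derivations over the new window.
> 3. **Finish:** Round a near-top derivation to a top point.

**Theorem 5.1 (Exact Termination).** *For fixed $m$, a top-point query of complexity at most $N$ can be answered with zero error in expected time $N^{O(1)}$.*

*Proof Sketch.* For the analysis only, we fix a convex function $\psi\ge f$ of minimum integral. Each affine piece of $\psi$ touches $f$ well inside that piece (Appendix A).

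The detailed procedure returns only top points, whatever $x$ is (Appendix B). For most $x$, as long as the convexity tests pass, its windows track sublevel sets of $\psi$ above the tangent plane at $x$ (Appendix C).

It remains to count cells. By (1), near-top derivations associated with different pieces of $\psi$ can exchange subtrees. Convexity then forces suitably shifted copies of their cells to have small overlap. All these copies lie in a bounded region, so a random piece uses few cells (Appendix D). ∎

**Discussion of Theorem 5.1:** The algorithm chooses the position of its answer. This freedom is essential, since evaluating the envelope at a prescribed position already contains subset sum.

## 6 Obtaining Exactly Pareto-Optimal Policies

An infinite-horizon value set is not given by a finite circuit. We will replace its distant tails by their convex hulls. The next lemma shows that this relaxation is exact once a small polytope has been added.

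Let $P_s$ be the convex hull of the values at $s$ of stationary deterministic policies. It contains $V^\pi(s)$ for every policy $\pi$. It is a linear image of the discounted occupancy polytope, whose vertices correspond to stationary deterministic policies (Puterman, 1994, §6.9). Define
$$\delta=\frac{\epsilon}{2d|\mathcal S|},\qquad K=d\delta\sum_{s\in\mathcal S}P_s\subseteq[0,\epsilon/2]^d.$$

**Lemma 6.1 (Tail Absorption).** *Let $0<q\le\delta$, $v\in P_s$ and $k\in K$. One can find in polynomial time a stationary deterministic policy $\sigma$ and a point $k'\in K$ with $qv+k=qV^\sigma(s)+k'$.*

*Proof.* Write $k=d\delta\sum_tk_t$ with $k_t\in P_t$. The point $(qv+d\delta k_s)/(q+d\delta)$ lies in $P_s$. Decompose it into at most $d+1$ vertices, which takes polynomial time (Grötschel et al., 1988). Some vertex $V^\sigma(s)$ has coefficient at least $1/(d+1)\ge q/(q+d\delta)$. Hence
$$k_s'=k_s+\frac{q}{d\delta}\big(v-V^\sigma(s)\big)\in P_s.$$
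Replace $k_s$ by $k'_s$. ∎

**Theorem 6.2 (Coverage with Exact Parsimony).** *Fix $d$. A zero-error randomized algorithm solves the problem of Section 3 in expected time polynomial in the input length, $H$ and $1/\epsilon$. Moreover:*

1. *It returns $O(\epsilon^{1-d})$ policies.*
2. *Each policy follows a decision tree with at most $4dH|\mathcal S|/\epsilon$ decision nodes. On leaving the tree, it switches permanently to a stationary deterministic policy determined by the exit.*

*Proof.* **The circuit.** The *mass* of a history of length $t$ is $\gamma^t$ times the product of its transition probabilities. Under any deterministic policy, the masses of all histories sum to $H$.

We use gates $G(s,\hat q)$, where $\hat q>\delta$ is a rounded mass. The root is $G(s_0,1)$, and
$$G(s,\hat q)=\bigcup_{a}\Big[(1-\gamma)r(s,a)+\sum_{s':\,p(s'\mid s,a)>0}T_{a,s'}\Big].$$
To define $T_{a,s'}$, round $\gamma p(s'\mid s,a)\hat q$ up to a multiple $\hat q'$ of $\delta/(2H)$.

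- If $\hat q'>\delta$, let $T_{a,s'}=\gamma p(s'\mid s,a)\,G(s',\hat q')$.
- Otherwise, let $T_{a,s'}$ be the leaf $\gamma p(s'\mid s,a)P_{s'}$.

Since $\hat q'<\hat q$, the circuit is acyclic. By induction, the rounded mass exceeds the true mass by an amount between $0$ and $\delta/2$. Nodes at gates $G$ therefore have mass greater than $\delta/2$, so a derivation contains at most $2H/\delta$ of them. Histories ending at a tail leaf have mass at most $\delta$.

The circuit thus has polynomial complexity. Its root set contains $V^\pi$ for every $\pi\in\Pi$.

**The policies.** Apply Theorems 4.3 and 5.1 to $X=G(s_0,1)+K$ with accuracy $\epsilon/2$. Each returned point $z$ comes with a decision tree, a point of the appropriate $P_s$ at each exit, and a point of $K$. Apply Lemma 6.1 to the exits one at a time. The updates are additive, so bit lengths stay polynomial. We obtain $z=V^\pi+k$, where $k\in K$ and $\pi$ has the stated form.

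**Parsimony.** If $V^\pi\prec V^{\pi'}$ for some $\pi'\in\Pi$, then $z\prec V^{\pi'}+k\in X$. This is impossible because $z$ is Pareto-optimal in $X$.

**Coverage.** Take any $\pi'\in\Pi$ and $k_0\in K$. Some returned $z=V^\pi+k$ satisfies
$$V^{\pi'}\preceq V^{\pi'}+k_0\preceq z+\tfrac\epsilon2\mathbf 1\preceq V^\pi+\epsilon\mathbf 1.\qquad∎$$

The existence of these policies needs neither rational data nor fixed $d$, because top points exist by compactness.

**Corollary 6.3 (Shortest Paths).** *Fix $d$, and consider paths between two vertices of a digraph with nonnegative rational $d$-dimensional edge costs. In expected time polynomial in the input length and $1/\epsilon$, one can compute a set of Pareto-optimal paths such that every path of cost $c$ is matched by one of cost at most $(1+\epsilon)c$.*

*Proof.* Enumerate the polynomially many vectors $\beta$ whose entries are zero or powers of two in the range of possible path costs. For each $\beta$, delete every edge whose cost exceeds $2\beta$ in some coordinate. Divide objective $k$ by $\beta_k$ whenever $\beta_k>0$.

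If the graph has $n$ vertices, the negated costs of walks with fewer than $n$ edges form a circuit with $U=2n$. Apply Theorems 4.3 and 5.1 with accuracy $\epsilon/2$. Keep the outputs of original cost at most $2\beta$, and remove their cycles, which must have cost zero.

A path dominating a kept output would use no deleted edge, so no such path exists. A path of cost $c$ is covered by the run with $c\preceq\beta\preceq2c$. ∎

## 7 Conclusion

Of the two requirements of CAPS, only coverage needs to be relaxed. For a fixed number of objectives, exactly Pareto-optimal deterministic policies can be synthesized near every trade-off, with polynomial memory and in expected polynomial time. The result is theoretical: the model must be known, and the degree of the polynomial is large and grows with $d$. Natural next steps are to remove the randomization and to replace the dependence on $H$ by one on $\log H$.

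## A The Convex Majorant

We prove Theorem 5.1 by induction on $m$. A linear function can be maximized over a circuit from the leaves upward, using linear programming at the leaves. This settles $m=0$, so let $m\ge1$.

Fixing all union choices in a derivation leaves a polytope, which we call a *component* of $X$. Let $C$ be a sufficiently large integer depending only on $m$. Choose an integer $b=N^{O(1)}$ with $b\ge\max(N,C)$ such that there are at most $2^b$ components and each of their vertices has at most $b$ bits. Set
$$B=Cb,\quad M=B^3,\quad \theta=\frac1M,\quad\zeta=\frac1{10B},\quad L=B^7,\quad \rho=4^{-b},$$
$$h_j=L^{6-3j},\qquad \xi=L^{-25},\qquad\eta=L^{-28},\qquad\mu=(m+2)^{-2}.$$

We use two classical facts about a convex body $S\subseteq\mathbb R^m$. If its centroid is $0$, then $-S\subseteq mS$ (Minkowski). Some affine image of $S$ lies between concentric Euclidean balls of radii $1$ and $m$ (John).

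**Lemma A.1 (Deep Contacts).** *There is a convex piecewise-affine function $\psi$ on $W$, with at most $2^b$ pieces, such that $\psi\ge f$ on the interior of $W$ and $|\psi|=O(1)$. Each piece $F$ has an interior point $c$ with*
$$\psi(c)=f(c),\qquad c+\mu(c-y)\in F\quad\text{for all }y\in F.$$

*Proof.* For each component meeting $\operatorname{int}W\times\mathbb R$, choose an affine function lying above its part over $W$. Let $\psi$ be the maximum of these functions, and choose them to minimize $\int_W\psi$.

The minimum exists. The constant choice $1$ is feasible, and every feasible $\psi$ is at least $-1$. Each affine function is bounded below at a fixed interior point. Hence the feasible choices with integral at most $\operatorname{vol}W$ form a compact set.

By separation, every convex piecewise-affine majorant of $f$ on $\operatorname{int}W$ lies above some feasible choice. So $\psi$ has minimum integral among all such majorants.

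Let $F$ be a piece, that is, a maximal full-dimensional region on which $\psi$ equals an affine function $\ell_F$. Let $G$ be the gauge of $F$ about its centroid, and put $\lambda=(m+1)/(m+2)$. Suppose that $f<\psi$ on $\{G\le\lambda\}$.

In the maximum over pieces that defines $\psi$, replace $\ell_F$ by $\ell_F+t(G-\lambda)$. The result is convex and piecewise affine. Since $f$ is upper semicontinuous, the result is still a majorant for small $t>0$. By dominated convergence, the derivative of its integral at $t=0$ is
$$\int_F(G-\lambda)=\Big(\frac m{m+1}-\lambda\Big)\operatorname{vol}F<0.$$
This contradicts minimality.

Hence there is a contact $c$ with $G(c)\le\lambda$. For $y\in F$ we have $G(c+\mu(c-y))\le(1+\mu)\lambda+\mu m\le1$. Finally, $(1+\mu)\psi(c)-\mu\psi(y)\ge-1$ gives $\psi(y)\le3/\mu$. ∎

For a piece $F$, define
$$D_F=\psi-\ell_F\ge0,\qquad S_F(h)=\{y\in W:D_F(y)\le h\}.$$
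We call $S_F(h)$ a *section*. For $t\ge1$, convexity shows that $S_F(th)$ lies in the dilation of $S_F(h)$ by $t$ about any point of $F$. The *core* $S^\circ$ of a convex body $S$ is its dilation by $1/2$ about its centroid.

**Lemma A.2 (Engulfing).** *If $h'\le h$ and $S_{F'}(h')^\circ$ meets $S_F(h)$, then $S_{F'}(h')\subseteq S_F(8mh)$.*

*Proof.* Let $z$ be a common point, and let $y\in S_{F'}(h')$. By Minkowski's inclusion, $z+(z-y)/(3m)\in S_{F'}(h')$. The affine function $A=D_F-D_{F'}$ is at least $-h$ on this section, and $A(z)\le h$. Therefore $A(y)\le(6m+1)h$, and so $D_F(y)\le8mh$. ∎

Call $x\in\frac12W$ *regular with piece $F$* if $x+[-\rho,\rho]^m\subseteq F$ and the sections $S_j=S_F(h_j)$ satisfy
$$x+\frac{S_j-S_j}{M}\subseteq S_j,\qquad x+\frac{S_j-S_j}{L^2}\subseteq S_{j+1}\qquad(0\le j\le B+8).\tag{2}$$
In this case we also call $F$ regular. Since $\psi$ is bounded and $x\in\frac12W$, the coefficients of $\ell_F$ are $O(1)$. In particular $S_0=S_1=W$.

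**Lemma A.3 (Most Points Are Regular).** *Partition $\frac12W$ into cubes of side $\rho/L^2$. The center of a uniformly random cube is regular with probability at least $0.9$.*

*Proof.* Fix $h>0$ and $0<\kappa\le2/M$. We first show that, outside a set of volume $O(M^{-1/2})$, each point $x$ and its piece $F$ satisfy
$$x+\kappa\big(S_F(h)-S_F(h)\big)\subseteq S_F(M\kappa^2h/4).\tag{3}$$

Choose a maximal family of pieces $E$ whose sections $S_E(h)$ have disjoint cores. By Lemma A.2, every $S_F(h)$ lies in one of the sets $T=S_E(8mh)$. These sets have total volume at most $(16m)^m\operatorname{vol}W$.

Fix one such $T$ and put it in John's position. Let $\beta=M^{-1/2}$ and $a=2m^2\kappa\le\beta$. Let $T'$ consist of the points of $T$ at Euclidean distance at least $2\beta$ from its boundary. It omits an $O(\beta)$ fraction of $T$. Within distance $\beta$ of $T'$, the function $D_E$ is $O(h/\beta)$-Lipschitz.

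Consider the second differences
$$\Delta_k(x)=\psi(x+ae_k)+\psi(x-ae_k)-2\psi(x)\ge0.$$
They are unchanged if $\psi$ is replaced by $D_E$. Their integrals along lines parallel to $e_k$ telescope, which gives $\int_{T'}\Delta_k=O(a^2h/\beta)$. By Markov's inequality, all $\Delta_k$ are at most $M\kappa^2h/4$ outside a further $O(1/(\beta M))$ fraction of $T$.

Let $x$ be a remaining point whose section $S_F(h)$ lies in $T$. Then $D_F(x\pm ae_k)\le\Delta_k(x)$. The convex hull of the vectors $\pm ae_k$ contains $\kappa(T-T)$, so (3) follows. Summing over the sets $T$ gives the claimed volume bound.

Now apply (3) with each $h_j$ and with $\kappa\in\{2/M,\,2/L^2\}$. Also exclude the points within $2\rho$ of the boundary of a piece. The excluded volume is $O(BM^{-1/2}+2^b\rho)\le0.1$, whereas $\operatorname{vol}(\frac12W)=1$. Every other point satisfies the regularity conditions with $\rho$, $1/M$ and $1/L^2$ doubled. Moving it to the center of its cube displaces it by a vector in $(S_j-S_j)/L^2$, so that center is regular. ∎

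## B The Procedure and Its Correctness

### B.1 Labelled circuits

Choose coordinates in which a given parallelotope $Q=-Q$ is $[-1,1]^m$. Attach a *label* in $\eta\mathbb Z^m$ to each node of a derivation:

- A leaf receives any label within $\eta$ of its position.
- A union node inherits its child's label.
- A sum node receives $\alpha'\lambda'+\alpha''\lambda''$ rounded to the lattice, where $\lambda',\lambda''$ are its children's labels.

Every node's position then lies within $N\eta$ of its label.

Suppose each gate has a finite set of permitted labels. The derivations using only permitted labels form a new circuit. It has a gate $(u,\lambda)$ for each permitted label. At a sum gate, $(u,\lambda)$ is a union over the pairs of labels that round to $\lambda$. At a leaf, it is an intersection with a box. Empty gates are deleted.

The new circuit has size polynomial in the old size and the encoding length of the labels. Weights are unchanged, and derivations grow by a constant factor. The positions at $(u,\lambda)$ have diameter at most $2N\eta$.

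We can also maximize a linear function over the derivations that *contain a prescribed gate*. At a sum node, require the prescribed gate in one child or the other, and leave the remaining child unconstrained. This is again a polynomial-time recursion.

### B.2 One attempt

Sample $x$ as in Lemma A.3. Here and in Appendix C, we measure the positions of points of $X$ from $x$. Thus $x=0$, dilations are about $x$, and root labels are shifted accordingly when compared with windows.

The attempt builds polytopes $R_j$, called *windows*, and affine functions $\ell_j$. Write $R_j^+=R_j/(1-\theta)$. Initially
$$R_0^+=W,\qquad R_1^+=R_0,\qquad \ell_0=\ell_1=0.$$
For each window we compute a parallelotope $Q_j=-Q_j$ with
$$Q_j\subseteq R_j-R_j\subseteq mQ_j.$$
Its half-axes can be taken to be $1/m$ times $m$ vertices of $R_j-R_j$ of maximum absolute determinant.

The attempt aborts unless every window passes the following checks, the last two for $j\ge1$:
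$$Q_j\subseteq4MR_j,\qquad[-\tfrac\rho2,\tfrac\rho2]^m\subseteq R_j,\qquad Q_{j-1}\subseteq L^3Q_j,\qquad \ell_j-h_j\ge\ell_{j-1}-h_{j-1}\ \text{ on }R_j.\tag{4}$$

A derivation of $v$ is *$j$-relevant* if $\bar v\in R_j$ and $\operatorname{ht}(v)\ge\ell_j(\bar v)-h_j$. For each gate $u$ of the input circuit, the attempt keeps a finite list $\Lambda_j(u)$. It maintains two invariants.

- **(I1)** $R_{j+1}^+\subseteq R_j$, and $f\le\ell_j+2h_j$ on $R_j^+$.
- **(I2)** In every $j$-relevant derivation, each node at gate $u$ has position in $\Lambda_j(u)+Q_j$.

The initial windows satisfy (I1). For (I2), let $\Lambda_0(u)$ be a net of size $O(N^m)$ for the positions in $X_u$.

Stage $i$ uses *normalized coordinates*. In these, $Q_i=[-1,1]^m$ and height means $(\operatorname{ht}-\ell_i)/h_i$. Stages $i=0,\dots,B-1$ perform the four steps below. Stage $B$ performs Step 1 and then finishes as in Lemma B.2.

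**Step 1: Backup.** Label the input circuit using $Q_i$. Permit the labels in $\Lambda_i(u)+2Q_i$, and require the root label to lie in $R_i+N\eta Q_i$. Let $Y_i\subseteq X$ be the resulting set.

By (I2), $Y_i$ includes all $i$-relevant derivations. By (4), its positions lie in $(1+\theta/2)R_i$. Its normalized heights are therefore at most $2$. In normalized coordinates, define
$$\varphi(y)=\max\Big\{-1,\ \max_{v\in Y_i}\big(\operatorname{ht}(v)-L\|y-\bar v\|\big)\Big\}.$$
This function is $L$-Lipschitz, and
$$f\le\varphi\quad\text{on }R_i.\tag{5}$$
Compute the maximum height for each root label. Substituting labels for positions, and rounding to multiples of $\eta$, gives a computable function $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le L^{-26}$.

**Step 2: Test.** For $y_0,y_1\in(1-\theta)R_i$ and $\tau\in[0,1]$, consider the *excess*
$$\varphi\big((1-\tau)y_0+\tau y_1\big)-(1-\tau)\varphi(y_0)-\tau\varphi(y_1).$$
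Evaluate $\tilde\varphi$ on a polynomially fine net of such triples. This either finds an excess of at least $\xi/2$ or certifies that every excess is at most $\xi$. In the first case, return the point given by Lemma B.1.

**Step 3: Zoom.** Let $a=L^{-16}/(4M)$. Let $\ell_{i+2}$ be the affine function that interpolates $\tilde\varphi$ at $0,ae_1,\dots,ae_m$. In normalized units $h_{i+2}$ equals $L^{-6}$. Define
$$R_{i+2}^+=\operatorname{conv}\big\{y\in R_{i+1}\cap\eta\mathbb Z^m:\ \tilde\varphi(y)\le\ell_{i+2}(y)+(1+\theta)L^{-6}\big\}.$$
Every point of this hull is a convex combination of $m+1$ generators. Applying the certificate from Step 2 at most $m$ times gives
$$\varphi\le\ell_{i+2}+(1+2\theta)L^{-6}\quad\text{on }R_{i+2}^+.\tag{6}$$
Together with (5), this maintains (I1).

**Step 4: Prune.** Put $\lambda$ in $\Lambda_{i+1}(u)$ if the gate $(u,\lambda)$ occurs in a derivation of some $v\in Y_i$ such that:

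- its root label lies in $R_{i+1}+N\eta Q_i$; and
- $\operatorname{ht}(v)\ge\ell_{i+1}(\bar v)-h_{i+1}$ in the original units.

Call such a $v$ a *witness* at level $i+1$. By (4), its position lies in $(1+\theta/2)R_{i+1}$. Also by (4), every $(i+1)$-relevant derivation is $i$-relevant, and $N\eta Q_i\subseteq Q_{i+1}$. Thus (I2) is maintained.

In normalized coordinates, the new vertices and coefficients have $O(\log L)$ bits. Bit lengths therefore grow additively from stage to stage. Apart from the recursive call, an attempt takes time polynomial in $N$ and the list sizes.

### B.3 The two ways to return

**Lemma B.1 (Dimension Reduction).** *An excess of at least $\xi/2$ yields a top point of $X$ over $W$. This takes one query in dimension $m-1$, of complexity polynomial in $N$ and the list sizes.*

*Proof.* Work in normalized coordinates, and let the excess occur at $(y_0,y_1,\tau_0)$. Define
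$$Z=Y_i+\{(y,-Lt):\|y\|\le t\le3/L\}.$$
The envelope of $Z$ is at most $\varphi$, with equality wherever $\varphi>-1$.

Let $e=y_1-y_0$. By the Lipschitz bound, both $\tau_0\|e\|$ and $(1-\tau_0)\|e\|$ are at least $L^{-26}/4$. Reorder the coordinates so that $|e_m|=\|e\|$. Every position can then be written uniquely as $y_0+\tau e+(\omega,0)$ with $\omega\in\mathbb R^{m-1}$.

Let $\chi(\tau)$ be the affine function interpolating $\tilde\varphi(y_0)$ and $\tilde\varphi(y_1)$. Its slope per unit of distance along $e$ is $O(L)$.

Label $Z$ with mesh $\eta$, and retain the root labels with $\tau\in[0,1]$. Call the resulting set $Z'$. Map each point of $Z'$ to the new position $\omega$ and the new height $\operatorname{ht}-\chi(\tau)$.

Consider the window $\|\omega\|\le L^{-27}$. The top point of $Z$ over $y_0+\tau_0e+(\omega,0)$ belongs to $Z'$, since label errors are $O(N\eta)$. Its new height is at least $\xi/2-2L^{-26}\ge\xi/3$. All new heights are at most $4$. Rescaling therefore gives a valid query. Its gate diameters are polynomial, because they were $O(1)$ before the rescaling.

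Let $z\in Z'$ be the point given by the answer's derivation. Its new height is at least $\xi/3$. Over the window, points whose $\tau$ is within $O(N\eta)/\|e\|$ of $0$ or $1$ have new height $O(L^{-26})<\xi/3$. So $z$ is not among them, and every point of $Z$ with the same position as $z$ belongs to $Z'$. Hence $z$ is a top point of $Z$. Its height exceeds $-1$.

The summand $v\in Y_i$ of $z$ is then a top point of $Y_i$, also of height greater than $-1$. Its position is within $4/L$ of $(1-\theta)R_i$, so it lies in $R_i$ by (4). A higher point of $X$ at that position would be $i$-relevant and would lie in $Y_i$. Thus $v$ is a top point of $X$. ∎

**Lemma B.2 (Exact Rounding).** *At stage $B$, maximize $e(v)=\operatorname{ht}(v)-\ell_B(\bar v)$ over the derivations in $Y_B$ with root label in $(1-\theta)R_B$. If the maximum is at least $-h_B$, a top point of $X$ over $W$ can be computed in polynomial time.* (Otherwise the attempt aborts.)

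*Proof.* Use the original units, and put $h=h_B\le2^{-Cb}$. Let $v$ be the maximizer, so that $\bar v\in(1-\theta/2)R_B$. By (4) and (I1), $e\le2h$ on all points of $X$ whose position is within $\rho'=\theta\rho/4$ of $\bar v$.

Suppose a component contains a point $w$ with $\|\bar w-\bar v\|\le\rho'/2$ and $e(w)\ge-t$, where $t\ge h$. Moving a fraction $2^{-O(b)}$ of the way from $w$ toward any vertex $p$ of that component keeps the position within $\rho'$ of $\bar v$. Therefore
$$e(p)\le2^{O(b)}t.\tag{7}$$
The constants in these exponents do not depend on $C$.

Write $v$ as a convex combination of at most $m+2$ vertices of its component. Discard those with coefficient below $2^{-\lceil Cb/2\rceil}$, and renormalize to obtain a point $z$ of the same component. A derivation of $z$ can be found by linear programming.

By (7) with $w=v$, every retained vertex satisfies $e(p)\ge-t$, where $t=2^{O(b)-Cb/2}$. Hence $e(z)\ge-t$. For large $C$ we also have $\|\bar z-\bar v\|\le\rho'/2$.

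Let $w\in X$ have the same position as $z$, with $\operatorname{ht}(w)\ge\operatorname{ht}(z)$. Consider these constraints on an unknown affine function $A$:

- $A(\bar p)\le\operatorname{ht}(p)$ for each retained vertex $p$;
- $A(\bar p)\ge\operatorname{ht}(p)$ for each vertex $p$ of a component containing $w$.

By (7), the function $\ell_B$ satisfies them up to an error of $2^{O(b)-Cb/2}$. In the input coordinates, the system has $m+1$ unknowns and $O(b)$-bit coefficients. If it were infeasible, Farkas' lemma would give a certificate using at most $m+2$ constraints and $O(b)$-bit multipliers. Every $A$ would then violate some constraint by at least $2^{-O(b)}$.

For large $C$ the system is therefore feasible. A solution gives $\operatorname{ht}(w)\le A(\bar z)\le\operatorname{ht}(z)$. So $z$ is a top point. ∎

Neither lemma assumes that $x$ is regular. An attempt may abort, but it never returns a wrong answer.

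## C Tracking the Sections

**Lemma C.1.** *Let $x=0$ be regular with piece $F$, and put $S_j=S_F(h_j)$. Every window that is constructed satisfies*
$$\big(1-(2j+1)\theta\big)S_j\subseteq R_j\subseteq(1+3\zeta)^jS_j,\qquad|\ell_j-\ell_F|\le h_j/L\ \text{ on }4S_j.\tag{8}$$
*All checks (4) pass, and the attempt does not abort at stage $B$.*

*Proof.* For $j\le B+1$, (8) implies $\frac12S_j\subseteq R_j\subseteq2S_j$. With (2), this gives
$$Q_j\subseteq2MS_j\subseteq4MR_j,\qquad Q_{j-1}\subseteq2L^2S_j\subseteq4mL^2Q_j.$$
The other two checks follow from $[-\rho,\rho]^m\subseteq F\subseteq S_j$ and the bound on $\ell_j-\ell_F$. So (8) implies (4).

Statement (8) holds for $j=0,1$, since $S_0=S_1=W$. Assume it holds through $i+1$ and that the test at stage $i$ passes. We prove it for $i+2$. The functions $\varphi$, $f$, $\psi$ and $\ell$ are compared in the normalized coordinates of stage $i$.

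**1. We have $\varphi\le\psi$ on $(1-\theta)S_i$.**

Let $y$ lie in this set. Then $y+\frac\theta{2M}Q_i\subseteq S_i$. On $S_i$ we have $-1/L\le\psi\le1+1/L$. Take any $v\in Y_i$.

If $\|\bar v-y\|\le\theta/(2M)$, convexity gives
$$\operatorname{ht}(v)\le\psi(\bar v)\le\psi(y)+(4M/\theta)\|\bar v-y\|\le\psi(y)+L\|\bar v-y\|.$$
Otherwise $\operatorname{ht}(v)-L\|\bar v-y\|\le2-L\theta/(2M)<-1\le\psi(y)$.

**2. Every piece $F'$ that meets $(1-\zeta)S_{i+1}$ lies in $S_i$.**

In the original units, the affine function $A=\ell_{F'}-\ell_F$ is at most $D_F$, with equality on $F'$. In particular $A\le h_{i+1}$ on $S_{i+1}$.

Some $y_1\in S_{i+1}$ has $(1-\zeta)y_1\in F'$. Hence $\zeta A(0)+(1-\zeta)A(y_1)\ge0$, which gives $A(0)\ge-h_{i+1}/\zeta$. For $y\in S_i$, (2) gives $y/L^2\in S_{i+1}$. Therefore
$$A(y)=L^2A(y/L^2)-(L^2-1)A(0)\le2L^2h_{i+1}/\zeta<h_i.$$
So $D_F$ never equals $h_i$ on the connected set $F'$, and the claim follows.

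**3. We have $\varphi\ge\psi-O(\xi)$ on $(1-\zeta)S_{i+1}$.**

Let $y$ lie in this set, in a piece $F'$ with contact $c$. By Lemma A.1 and part 2, $c+\mu(c-y)\in F'\subseteq S_i$.

Put $y'=c+\frac\mu2(c-y)$. The segment $[y,y']$ lies in $F'\cap(1-\mu\zeta/4)S_i$. Since $\mu\zeta/4\ge(2B+3)\theta$, it lies in both $(1-\theta)R_i$ and $(1-\theta)S_i$.

Write $c=ty+(1-t)y'$, where $t=\mu/(2+\mu)$. By (5), the test and part 1,
$$\psi(c)=f(c)\le\varphi(c)\le t\varphi(y)+(1-t)\psi(y')+\xi.$$
Since $\psi$ is affine on the segment, $\varphi(y)\ge\psi(y)-\xi/t$.

**4. The new plane.**

By (2) and $Q_i\subseteq2MS_i$, the interpolation points lie in $\frac12S_{i+8}$. At these points, parts 1 and 3 give $|\tilde\varphi-\ell_F|\le2L^{-24}$. Their spacing is $L^{-16}/(4M)$, and $4S_i\subseteq8mQ_i$. Hence
$$|\ell_{i+2}-\ell_F|=O(ML^{-8})\le L^{-7}\quad\text{on }4S_i.$$
In the original units, this bound is $h_{i+2}/L$.

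**5. The inner inclusion.**

Let $S=(1-(2i+3)\theta)S_{i+2}$, which lies in $R_{i+1}$. By parts 1 and 4, every lattice point of $S$ is a generator of $R_{i+2}^+$. Moreover,
$$\eta Q_i\subseteq2M\eta L^4S_{i+2}\subseteq\theta S.$$
So these lattice points have convex hull containing $(1-\theta)S$. Thus $R_{i+2}\supseteq(1-\theta)^2S\supseteq(1-(2i+5)\theta)S_{i+2}$.

**6. The outer inclusion.**

Let $y\in R^+_{i+2}$ and $\beta=(1+3\zeta)^{i+1}$. Then $y\in R_{i+1}\subseteq\beta S_{i+1}$. The point $y'=(1-\zeta)y/\beta$ therefore lies in both $(1-\zeta)S_{i+1}$ and $R^+_{i+2}$.

By (6) and parts 3 and 4, $D_F(y')\le(1+3\theta)h_{i+2}$. Hence $y'\in(1+3\theta)S_{i+2}$, and so $y\in\beta(1+3\zeta)S_{i+2}$. This completes the induction.

**7. The last stage.**

Let $c$ be the contact of $F$. Since $0\in F$, we have $(1+\mu)c\in F\subseteq S_B$. Hence $c\in(1-2\theta)R_B$. The top point over $c$ has height $\ell_F(c)\ge\ell_B(c)-h_B$. It is $B$-relevant, and its label lies in $(1-\theta)R_B$. So the hypothesis of Lemma B.2 holds. ∎

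## D Counting the Retained Cells

We now return to the input coordinates, which do not depend on $x$. For a regular piece $F$, let $g_F$ be the gradient of $\ell_F$, and put $S_k^F=S_F(h_k)$.

Call $v\in X$ *$(F,j)$-exposed* if, for all $k\le j$ and all $w\in X$,
$$\bar w-\bar v\in\frac{S_k^F-S_k^F}{L}\quad\Longrightarrow\quad\operatorname{ht}(w)-\operatorname{ht}(v)\le g_F\cdot(\bar w-\bar v)+4h_k.\tag{9}$$

**Lemma D.1.** *If $x$ is regular with piece $F$, then every witness at level $j$ is $(F,j)$-exposed.*

*Proof.* Measure positions from $x$. A witness has $\bar v\in(1+\theta/2)R_j\subseteq(1+\theta/2)R_k$. By (2) and (8), the displacement in (9) lies in $(2M/L)R_k\subseteq(\theta/2)R_k$. Thus $\bar w\in R_k^+$.

Now (I1) and (8) give $\operatorname{ht}(w)\le\ell_F(\bar w)+(2+1/L)h_k$. The witness itself satisfies $\operatorname{ht}(v)\ge\ell_F(\bar v)-(1+1/L)h_j$. Subtracting gives (9). ∎

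Fix a gate $u$ and a level $1\le j\le B$. Let $A_F$ be the set of positions of nodes at gate $u$ in derivations of $(F,j)$-exposed points. Put $\kappa=L^{-11}$ and
$$T_F=A_F-\kappa\,(S_j^F)^\circ.$$

**Lemma D.2 (Exchange).** *If $F$ and $F'$ are regular and $T_F$ meets $T_{F'}$, then $F'\subseteq S_F(8mL^{15}h_j)$.*

*Proof.* A common point gives an $(F,j)$-exposed point $v$ and an $(F',j)$-exposed point $v'$. Their derivations have nodes at gate $u$, with values $a,a'$ and weights $q,q'\in[1/N,1]$. The difference $z=a'-a$ satisfies
$$\bar z=\kappa(y'-y)\quad\text{for some }y\in(S_j^F)^\circ,\ y'\in(S_j^{F'})^\circ.$$
By Lemma A.2, it suffices to show that $D_F(y')\le L^{15}h_j$. Suppose otherwise. Since $S_0^F=S_0^{F'}=W$, there is an index $0\le k<j-5$ with
$$h_{k+1}<\max\{D_F(y'),D_{F'}(y)\}\le h_k.$$
The lower bound gives
$$(g_{F'}-g_F)\cdot(y'-y)=D_F(y')+D_{F'}(y)-D_F(y)-D_{F'}(y')\ge\tfrac12h_{k+1}.\tag{10}$$

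The upper bound places both $y$ and $y'$ in $S_k^F\cap S_k^{F'}$. Five applications of (2) show that $\pm\bar z\in(S_{k+5}-S_{k+5})/L$ for the sections of both pieces.

By the exchange property (1), both $v+qz$ and $v'-q'z$ belong to $X$. Applying (9) at index $k+5$ gives
$$\operatorname{ht}(z)-g_F\cdot\bar z\le4Nh_{k+5},\qquad-\operatorname{ht}(z)+g_{F'}\cdot\bar z\le4Nh_{k+5}.$$
Add these inequalities and use (10):
$$\tfrac12L^{-11}h_{k+1}\le8Nh_{k+5}=8NL^{-12}h_{k+1}.$$
This contradicts $L>16N$. ∎

**Lemma D.3 (Few Cells on Average).** *For each gate $u$ and level $j\ge1$,*
$$\mathbb E\big[\,|\Lambda_j(u)|\cdot\mathbf 1_{\{x\text{ regular}\}}\big]=O\big((NL^{54})^m\big),$$
*where a list that is never constructed counts as empty.*

*Proof.* Fix a position $t$, and consider the regular pieces $F$ with $t\in T_F$. Let $F_0$ minimize $\operatorname{vol}S_j^F$ among them. These pieces have disjoint interiors, and by Lemma D.2 they all lie in $S_{F_0}(8mL^{15}h_j)$. Hence
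$$\sum_{F:\,t\in T_F}\frac{\operatorname{vol}F}{\operatorname{vol}S_j^F}\le\frac{\operatorname{vol}S_{F_0}(8mL^{15}h_j)}{\operatorname{vol}S_j^{F_0}}\le(8mL^{15})^m.$$
All the sets $T_F$ lie in one cube of side $N+2$. Integrating over $t$ gives
$$\sum_{F\text{ regular}}\operatorname{vol}F\cdot\frac{\operatorname{vol}T_F}{\operatorname{vol}S_j^F}=O\big((NL^{15})^m\big).\tag{11}$$

Now let $x$ be regular with piece $F$. Choose a maximal set of points $a\in A_F$ whose translates $a-\kappa(S_j^F)^\circ$ are disjoint. It has at most $(2/\kappa)^m\operatorname{vol}T_F/\operatorname{vol}S_j^F$ elements.

By maximality, the translates of $\frac\kappa2(S_j^F-S_j^F)$ centered at these points cover $A_F$. By (8), this set lies in $Q_{j-1}$. By Lemma D.1, every label in $\Lambda_j(u)$ lies in $A_F+N\eta Q_{j-1}$. Each translate therefore accounts for $O(\eta^{-m})$ labels, and
$$|\Lambda_j(u)|=O\big(L^{39m}\big)\cdot\frac{\operatorname{vol}T_F}{\operatorname{vol}S_j^F}.$$
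The probability that $x$ is regular with piece $F$ is at most $\operatorname{vol}F$, because its sampling cube then lies in $F$. The claim follows from (11). ∎

**Proof of Theorem 5.1.** An attempt creates at most $NB$ lists after initialization. Make it abort whenever a list exceeds $10NB$ times the bound in Lemma D.3. Each attempt then takes polynomial time, apart from at most one recursive query of polynomial complexity.

By Lemma A.3, Lemma D.3 and Markov's inequality, with probability at least $0.8$ the point $x$ is regular and no list exceeds this cap. By Lemma C.1, such an attempt does not abort. Repeat independent attempts until one returns.

The answer is correct by Lemmas B.1 and B.2. An attempt that recurses always returns, so at most one recursive query is made in total. The recursion has depth at most $m$, and the expected running time is $N^{O(1)}$. ∎
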